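# A sharp condition for the convergence of the dual proximal algorithm for generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual proximal algorithm of El Haffari and Roubi for convex generalized fractional programs whose numerators are bounded below and whose denominators have infimum $\delta>0$ and supremum $\Delta<\infty$. To the regularization parameters $\alpha_k$ we attach an explicit index $\varrho\in[1,\infty]$. It equals $1$ if $\inf\alpha_k>0$ or $\alpha_{k+1}/\alpha_k\to1$, and $1/q$ if $\alpha_k=q^k$ with $0<q<1$. Assume that $\sum 1/\alpha_k=\infty$, that the tolerances $\eta_k$ satisfy $\sum\sqrt{\eta_k/\alpha_k}<\infty$, and that the dual values do not decrease, which is automatic for exact steps. If $\varrho<\Delta/(\Delta-\delta)$, the dual sequence has finite length and converges to a dual solution, and the error in the value is $o(1/\sum_{j\le k}\alpha_j^{-1})$. No growth condition is needed. If $\varrho>\Delta/(\Delta-\delta)$, the exact dual sequence diverges for some program with three affine ratios, a compact feasible set and the same quotient $\Delta/\delta$. We deduce necessary and sufficient conditions on $\{\alpha_k\}$ and $\{\eta_k\}$ for all runs with nondecreasing values to converge to a solution on all these programs.

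**Mathematics Subject Classification.** 90C32, 90C25, 49K35, 49M29, 65K05.

**Keywords.** Generalized fractional programs, dual algorithms, proximal point algorithm, convergence of iterates, finite length.

## 1. Introduction

We consider the generalized fractional program

$$(P)\qquad \lambda_*=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$

where $X\subset\mathbb R^n$ is nonempty and convex, the functions $f_i,g_i$ are continuous on $X$, and the $g_i$ are positive.

The Dinkelbach-type method of [7] solves $(P)$ through parametric subproblems, and proximal versions of it are analyzed in [13, 17]. Barros, Frenk, Schaible and Zhang [1] introduced a dual problem on the unit simplex, together with an algorithm that approaches $\lambda_*$ from below.

El Haffari and Roubi [10] regularized this dual algorithm by a proximal term with weight $\alpha_k$. They proved convergence of the dual values under summable errors. They obtained convergence of the whole dual sequence when the steps are exact and $\inf_k\alpha_k>0$. Related dual proximal and bundle methods are developed in [4, 5, 6, 11]. To our knowledge, it has not been determined for which parameters the dual sequence converges.

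When all denominators equal the same constant, the method is the classical proximal point algorithm. In that case the exact iterates have finite length for every choice of the parameters ([8], see also [2]), and Güler's estimate [14] gives the error $o(1/\sum_{j<k}\alpha_j^{-1})$ when the series diverges. For general denominators the function being maximized changes at each step, and these results do not apply.

Our aim is to find the limit of what the parameters may do. We work with convex programs whose numerators are bounded below and whose denominators have infimum $\delta>0$ and supremum $\Delta<\infty$. We define an index $\varrho$ of the sequence $\{\alpha_k\}$, which need not be monotone or bounded, and show that its critical value is $\Delta/(\Delta-\delta)$.

- Below this value, the dual sequence has finite length and the error is $o(1/\sum_{j\le k}\alpha_j^{-1})$ (Theorem 4.7). Here we assume $\sum1/\alpha_k=\infty$, summable errors in the sense of (2.2), and either nondecreasing dual values or a stronger bound on the tolerances. This contains the convergence statement of [10, Thm. 5.14].
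- Above this value, there is a program on which the exact dual sequence diverges and the rate fails (Theorem 5.2).

Together these results characterize the parameters for which all runs with nondecreasing values converge to a solution on every program of the class (Theorem 5.3). At the critical value itself we prove convergence only under an extra condition, which covers geometric parameters (Proposition 4.4 and Corollary 5.4).

## 2. The dual problem and its regularization

Put $f=(f_1,\dots,f_m)^\top$, $g=(g_1,\dots,g_m)^\top$ and

$$\delta=\inf_{x\in X}\min_i g_i(x),\qquad \Delta=\sup_{x\in X}\max_i g_i(x).$$

We call $(P)$ *admissible* if $\delta>0$, $\Delta<\infty$, each $f_i$ is bounded below on $X$, and one of the following holds:

(C1) all $f_i$ are convex and nonnegative, and all $g_i$ are concave;

(C2) all $f_i$ are convex and all $g_i$ are affine.

Throughout the paper $(P)$ is admissible, and we write

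$$\theta=1-\delta/\Delta\in[0,1),$$

with $1/\theta=\infty$ if $\theta=0$. Let $\Sigma$ be the unit simplex of $\mathbb R^m$. For $y\in\Sigma$ and $\lambda\in\mathbb R$, set

$$c(y)=\inf_{x\in X}\frac{y^\top f(x)}{y^\top g(x)},\qquad \phi(\lambda,y)=\inf_{x\in X}y^\top\big(f(x)-\lambda g(x)\big).$$

In [10] these infima are assumed to be attained, which implies that the $f_i$ are bounded below. We do not need attainment. Both functions are finite and upper semicontinuous in $y$, and $\phi(\lambda,\cdot)$ is concave. The dual problem of [1] is

$$(\mathcal R)\qquad \max_{y\in\Sigma}c(y).$$

By Sion's theorem [18], $\inf_{X}$ and $\max_\Sigma$ commute for a continuous function that is quasiconvex in $x$ and quasiconcave in $y$. Hence the optimal value of $(\mathcal R)$ is $\lambda_*$, as in [1, 10].

**Algorithm 2.1** ([10]). Let $\alpha_k>0$ and $\eta_k\ge0$ be given, and choose $y_0\in\Sigma$. For $k=0,1,\dots$:

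1. Compute $c_k=c(y_k)$ and put $G_k(y)=\phi(c_k,y)-\alpha_k\|y-y_k\|^2$.
2. Choose $y_{k+1}\in\Sigma$ such that
$$G_k(y_{k+1})\ge\max_\Sigma G_k-\eta_k.\tag{2.1}$$

We call $\{y_k\}$ a *run*. It is *exact* if each $y_{k+1}$ maximizes $G_k$, and *monotone* if $c_{k+1}\ge c_k$ for all $k$.

The number $\phi(\lambda,y)$ has the sign of $c(y)-\lambda$ (Lemma 4.1 below). Thus $G_k(y_k)=0$, and $G_k(y)<0$ whenever $c(y)<c_k$. It follows that exact runs are monotone. It also follows that monotonicity is easy to enforce: if a candidate satisfying (2.1) lowers $c$, then $y_{k+1}=y_k$ satisfies (2.1) as well. The primal method of [13] has a similar safeguard.

We use the notation

$$\beta_k=\frac1{\alpha_k},\qquad S_k=1+\sum_{j<k}\beta_j,\qquad \varepsilon_k=\sqrt{\frac{\eta_k}{\alpha_k}},\qquad e_k=\lambda_*-c_k\ge0,$$

and the conditions

$$\sum_k\beta_k=\infty,\qquad \sum_k\varepsilon_k<\infty.\tag{2.2}$$

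Under (2.2) and $\sum\eta_k<\infty$, it is shown in [10, Thm. 5.11 and Prop. 5.12] that $e_k\to0$ and that all cluster points solve $(\mathcal R)$. Theorem 5.14 there gives convergence of exact runs when, in addition, $\inf\alpha_k>0$. That theorem also assumes quadratic growth, which its proof uses only to obtain a linear rate for small $\alpha_k$. We make no growth assumption.

## 3. The decay index of the parameters

The index measures how much a partial sum $S_k$ can shrink when a few of its terms are deleted.

**Definition 3.1.** For $N\ge1$, let

$$\Omega_N=\sup\left\{\frac{S_k}{S_k-\sum_{j\in J}\beta_j}\ :\ k\ge1,\ J\subset\{0,\dots,k-1\},\ |J|\le N\right\}.$$

The *decay index* of $\{\alpha_k\}$ is $\varrho=\inf_{N\ge1}\Omega_N^{1/N}\in[1,\infty]$.

**Proposition 3.2.** *We have*

$$\limsup_k S_k^{1/k}\le\varrho\le\limsup_k S_{k+1}/S_k.$$

*In particular, $\varrho=1$ if $\inf\alpha_k>0$ or if $\alpha_{k+1}/\alpha_k\to1$, and $\varrho=1/q$ if $\alpha_k=\alpha_0q^k$ with $0<q<1$.*

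*Proof.* Deleting the last $N$ terms gives $S_{k+N}\le\Omega_NS_k$, which yields the first inequality.

For the second, fix $J$ and consider the quotient $S_k/(1+\sum_{j<k,\,j\notin J}\beta_j)$, which is at least $1$ and equals $1$ at $k=0$. In passing from $k$ to $k+1$, it does not increase if $k\notin J$, and it is multiplied by $S_{k+1}/S_k$ if $k\in J$. So if $R>\limsup S_{k+1}/S_k$, then $\Omega_N\le CR^N$ with $C$ independent of $N$, and $\varrho\le R$.

In the first two special cases $\beta_k/S_k\to0$. In the third, both bounds equal $1/q$. □

**Example 3.3.** Let $\beta_k=1$ except at the indices $k=2^{2^j}$.

Suppose that $\beta_k=k$ at these indices. Then $S_k\le1+3k$, and the denominator in Definition 3.1 is at least $\max\{1,1+k-N\}$. Hence $\Omega_N\le3N+3$ and $\varrho=1$, although $\limsup S_{k+1}/S_k=2$.

If instead $\beta_k=k\log k$ at these indices, then $S_{k+1}/S_k$ is unbounded. Hence $\Omega_1=\infty$ and $\varrho=\infty$.

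The index enters the convergence proof through the next lemma.

**Lemma 3.4.** *Let $\varrho<R<\infty$, and let $0=k_0<k_1<\cdots$ be integers. Define*

$$B_i=\sum_{k_i\le k<k_{i+1}-1}\beta_k,\qquad V_0=1,\qquad V_{i+1}=R(V_i+B_i).$$

*Then $\sup_iS_{k_i}/V_i<\infty$.*

*Proof.* Choose $N$ with $\Omega_N<R^N$. Deleting the indices $k_{i+1}-1,\dots,k_{i+N}-1$ gives

$$S_{k_{i+N}}\le\Omega_N\big(S_{k_i}+B_i+\dots+B_{i+N-1}\big).$$

Moreover, $V_{i+N}\ge R^NV_i$ and $V_{i+N}\ge B_i+\dots+B_{i+N-1}$. Thus $t_i=S_{k_i}/V_i$ satisfies $t_{i+N}\le\Omega_NR^{-N}t_i+\Omega_N$, and is bounded. □

## 4. Convergence and rate of convergence of Algorithm 2.1

We first collect the estimates for one step, then prove two geometric lemmas, and finally combine them.

### 4.1. Basic estimates

The next three lemmas adapt arguments of [10, Sect. 5.1].

**Lemma 4.1.** *Let $y\in\Sigma$, $\lambda\in\mathbb R$ and $t=c(y)-\lambda$. Then*

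$$\min\{\delta t,\Delta t\}\le\phi(\lambda,y)\le\max\{\delta t,\Delta t\}.$$

*In particular, the sets $\{y\in\Sigma:c(y)\ge\lambda\}$ are compact and convex.*

*Proof.* Write $y^\top(f(x)-\lambda g(x))=y^\top g(x)\,t(x)$. Then $\inf_Xt(x)=t$ and $\delta\le y^\top g(x)\le\Delta$. Both bounds are continuous increasing functions of $t$, so the inequalities follow by taking infima. The set in question is $\{y\in\Sigma:\phi(\lambda,y)\ge0\}$. □

Let $\gamma_k=(c_{k+1}-c_k)_+$ and $\chi_k=(c_k-c_{k+1})_+$, so that $\gamma_k-\chi_k=e_k-e_{k+1}$. Let $\bar y_{k+1}$ be the unique maximizer of $G_k$ on $\Sigma$.

**Lemma 4.2.** *Every run satisfies $\chi_k\le\eta_k/\delta$, $\|y_{k+1}-\bar y_{k+1}\|\le\varepsilon_k$ and*

$$\|y_{k+1}-y_k\|\le\sqrt{\Delta\beta_k\gamma_k}+\varepsilon_k.\tag{4.1}$$

*If $z\in\Sigma$ and $c(z)\ge c_k$, then*

$$\|\bar y_{k+1}-z\|^2\le\|y_k-z\|^2+\beta_k\big(\Delta\gamma_k-\delta(c(z)-c_k)\big)+\varepsilon_k^2.\tag{4.2}$$

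*If $y_*$ solves $(\mathcal R)$, then*

$$\|y_{k+1}-y_*\|^2\le\|y_k-y_*\|^2+\beta_k(\Delta\gamma_k-\delta e_k)+\varepsilon_k^2+3\varepsilon_k.\tag{4.3}$$

*Proof.* Since $G_k(y_k)=0$, (2.1) and Lemma 4.1 give

$$\alpha_k\|y_{k+1}-y_k\|^2-\eta_k\le\phi(c_k,y_{k+1})\le\Delta\gamma_k-\delta\chi_k.$$

This proves (4.1) and, since $\gamma_k\chi_k=0$, the bound on $\chi_k$. By strong concavity, for every $z\in\Sigma$,

$$\alpha_k\|\bar y_{k+1}-z\|^2\le G_k(\bar y_{k+1})-G_k(z)\le G_k(y_{k+1})+\eta_k-G_k(z).$$

The choice $z=y_{k+1}$ gives $\|y_{k+1}-\bar y_{k+1}\|\le\varepsilon_k$. The bounds $G_k(y_{k+1})\le\Delta\gamma_k$ and $\phi(c_k,z)\ge\delta(c(z)-c_k)$ give (4.2). Finally, (4.3) follows because $\operatorname{diam}\Sigma\le\sqrt2$. □

**Lemma 4.3.** *If (2.2) holds and $\sum\chi_k<\infty$, then $\sum\gamma_k<\infty$, $e_k\to0$, and every cluster point of the run solves $(\mathcal R)$.*

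*Proof.* We have $\sum\gamma_k\le e_0+\sum\chi_k$. Hence $\gamma_k\to0$ and $\{e_k\}$ converges. If its limit were positive, summing (4.3) would make the squared distance negative. The last assertion follows from the upper semicontinuity of $c$. □

These estimates already give convergence for two simple classes of parameters, without monotonicity of the run. The proof ends with Opial's argument [16].

**Proposition 4.4.** *Assume (2.2) and $\sum\eta_k<\infty$. If $\inf\alpha_k>0$, or if $\alpha_{k+1}\ge\theta\alpha_k$ for all $k$, then every run converges to a solution of $(\mathcal R)$.*

*Proof.* Lemma 4.3 applies. In the first case $\sum\beta_k\gamma_k<\infty$, and we put $w_k=0$. In the second case we put $w_k=\Delta\beta_{k-1}e_k$ for $k\ge1$. Then

$$\beta_k(\Delta\gamma_k-\delta e_k)=\Delta\beta_k(\theta e_k-e_{k+1}+\chi_k)\le w_k-w_{k+1}+\frac\Delta\delta\varepsilon_k^2.$$

In both cases, (4.3) shows that for each solution $y_*$ the nonnegative sequence $\|y_k-y_*\|^2+w_k$ has summable upward increments. It therefore converges.

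If $y'$ and $y''$ are cluster points, they are solutions, so $\|y_k-y'\|^2-\|y_k-y''\|^2$ converges. Both $\|y'-y''\|^2$ and $-\|y'-y''\|^2$ are subsequential limits, whence $y'=y''$. □

### 4.2. Two lemmas on nested convex sets

For general parameters we use the nested level sets of $c$. The first lemma is an auxiliary length estimate of the kind known for self-contracted curves and their relaxations [8, 9, 15, 19]. Sorting directions by a finite net, as in [9], and arguing by induction on the dimension, as in [19], are ideas from that theory. We use the lemma only as a tool and prove it in full in the form we need.

**Lemma 4.5.** *For $p\ge1$ and $C\ge1$ there is a constant $A=A(p,C)$ with the following property. Let points $z_j\in\mathbb R^p$, unit vectors $u_j$ and numbers $h_j>0$, $0\le j\le N$, satisfy*

$$\langle u_j,z_l-z_j\rangle\ge h_j\quad(j<l\le N),\qquad \|z_{j+1}-z_j\|\le Ch_j\quad(j<N).\tag{4.4}$$

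*Then, with $v_j(z)=h_j+\langle u_j,z_j-z\rangle$,*

$$\sum_{j=0}^Nh_j\le A\max_{0\le j\le N}v_j(z_0).$$

*Proof.* Each $v_j$ is $1$-Lipschitz, $v_j(z_j)=h_j$, and $v_j(z_l)\le0$ for $l>j$. Any interval $J$ of indices inherits (4.4). Write $H(J)=\sum_{j\in J}h_j$, and let $z_J$ be the point with the first index of $J$.

We prove the following statement by induction on $d=0,\dots,p$: there are $\tau_d\in(0,1)$ and $A_d\ge1$ such that the conclusion holds with $A_d$ whenever all $u_j$ lie within distance $\tau_d$ of one subspace of dimension $d$. For $d=0$ it is vacuous, with $\tau_0=1/2$ and $A_0=1$. For $d=p$ it is the lemma.

Let $d\ge1$ and $\tau=\tau_{d-1}$. Suppose that all $u_j$ lie within distance $\epsilon\le\tau/2$ of a $d$-dimensional subspace $W$, and let $\Pi$ be the orthogonal projection onto $W$. Put $H=\sum_jh_j$ and $\bar v=\max_jv_j(z_0)>0$. The constants $a_1,a_2,n_1,n_2$ below depend only on $d,C,\tau,A_{d-1}$. In particular, they do not depend on $\epsilon$.

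Call an interval *flat* if its vectors $u_j$ lie within distance $\tau$ of one subspace of dimension $d-1$. From left to right, split $\{0,\dots,N\}$ into shortest non-flat intervals, called *blocks*, followed by a remainder that is flat or empty.

*Step 1: one large value of $v_i$ in each block.* Let $J$ be a block with last index $l$, and let $v_J=\max_{i\in J}v_i(z_J)$. The interval $J\setminus\{l\}$ is flat or empty, so $H(J\setminus\{l\})\le A_{d-1}v_J$. Also $h_l=v_l(z_l)\le v_J+CH(J\setminus\{l\})$. With $a_1=1+(1+C)A_{d-1}$, some $i_0\in J$ therefore satisfies

$$v_{i_0}(z_J)\ge H(J)/a_1.$$

*Step 2: one direction for each block.* Let $\mathcal N$ be a $\tau/4$-net of the unit sphere of $W$, with $n_1$ elements. Since $J$ is not flat, for each $b\in\mathcal N$ there is $i(b)\in J$ with

$$\tau<\operatorname{dist}(u_{i(b)},W\cap b^\perp)\le\epsilon+|\langle u_{i(b)},b\rangle|.$$

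So $|\langle u_{i(b)},b\rangle|>\tau/2$. For $s\in\mathbb R^p$, approximating the direction of $\Pi s$ by a point of $\mathcal N$ gives

$$\sum_{b\in\mathcal N}|\langle u_{i(b)},s\rangle|\ge\frac\tau4\|\Pi s\|-\epsilon\|s\|.\tag{4.5}$$

Set $\mu=1/(4n_1Ca_1)$ and $w=u_{i_0}+\mu\sum_bu_{i(b)}$. Then $\|w\|\le5/4$ and $\|w-\Pi w\|\le5\epsilon/4$. Fix a $\mu\tau/4$-net of the ball of radius $2$ in $W$, with $n_2$ elements and common to all blocks. Let $w_J$ be a point of this net nearest to $\Pi w$.

We claim that if $\sigma\ge0$ and $v_i(z)\le\sigma$ for all $i\in J$, then

$$\langle w_J,z-z_J\rangle\ge\frac{H(J)}{2a_1}-2\epsilon\|z-z_J\|-2\sigma.\tag{4.6}$$

Indeed, put $s=z-z_J$. Since $\langle u_i,s\rangle=v_i(z_J)-v_i(z)$, we have

$$\langle u_{i_0},s\rangle\ge H(J)/a_1-\sigma,\qquad \langle u_i,s\rangle\ge-CH(J)-\sigma\quad(i\in J).$$

The second inequality implies $\langle u_i,s\rangle\ge|\langle u_i,s\rangle|-2(CH(J)+\sigma)$. Together with (4.5), this gives

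$$\langle w,s\rangle\ge\frac{H(J)}{2a_1}+\frac{\mu\tau}4\|\Pi s\|-\mu\epsilon\|s\|-\frac32\sigma.$$

Replacing $w$ by $w_J$ changes the left side by at most $\frac{\mu\tau}4\|\Pi s\|+\frac54\epsilon\|s\|$. This proves (4.6).

*Step 3: summation.* Sort the blocks into at most $n_2$ classes according to $w_J$, and number the classes in order of first appearance. Let $L_q$ be the sum of $H(J)$ over the first $q$ classes, with $L_0=0$.

Let $J_1,\dots,J_t$ be the blocks of class $q+1$, in order. All blocks before $J_1$ belong to the first $q$ classes, so $\|z_{J_1}-z_0\|\le CL_q$. For $l<t$, apply (4.6) to $J_l$ with $(z,\sigma)=(z_{J_{l+1}},0)$. Apply it to $J_t$ with $(z,\sigma)=(z_0,\bar v)$. The vectors $z-z_{J_l}$ add up to $z_0-z_{J_1}$, and their norms add up to at most $2CH$. Therefore

$$\frac{L_{q+1}-L_q}{2a_1}\le2CL_q+4C\epsilon H+2\bar v\le4C(L_q+\epsilon H+\bar v).$$

It follows that the total weight $L$ of the blocks is at most $a_2(\epsilon H+\bar v)$, where $a_2=(1+8Ca_1)^{n_2}$. By the induction hypothesis, the remainder has weight at most $A_{d-1}(\bar v+CL)$. Hence

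$$H\le a_1a_2(\epsilon H+\bar v).$$

The induction closes with $\tau_d=\min\{\tau/2,\,1/(2a_1a_2)\}$ and $A_d=2a_1a_2$. □

In Algorithm 2.1, a displacement is controlled only by a level set that is reached later, and it also depends on earlier steps. The next lemma allows for both effects.

**Lemma 4.6.** *Let $K_0\supset K_1\supset\cdots$ be compact convex subsets of $\mathbb R^p$, and let $z_i\in K_i$ and $Q_i\ge0$. Suppose that for some $\kappa\in(0,1)$, $a>0$ and integer $M\ge1$,*

$$\|z_{i+1}-z_i\|\le Q_i\le\kappa Q_{i-1}+a\operatorname{dist}(z_i,K_{i+M})\qquad(i\ge1).$$

*Then $\sum_iQ_i<\infty$.*

*Proof.* The sequence $\{Q_i\}$ is bounded, since $K_0$ is. Fix $\kappa'\in(\kappa,1)$ and call $i\ge1$ *active* if $Q_i>\kappa'Q_{i-1}$. If only finitely many indices are active, we are done. Assume otherwise. With $b=(1-\kappa/\kappa')/a$, every active $i$ satisfies

$$\operatorname{dist}(z_i,K_{i+M})\ge bQ_i>0.$$

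Put $\mu=\min\{1/2,b/4\}$. Given an active $j$, choose $i\ge j$ maximizing $\mu^iQ_i$. Then $Q_t\le\mu^{i-t}Q_i$ for all $t\ge j$. In particular $i$ is active, and

$$\|z_i-z_j\|\le\sum_{j\le t<i}Q_t\le2\mu Q_i\le bQ_i/2.$$

Let $j'$ be the first active index with $j'\ge i+M$. Then $\operatorname{dist}(z_j,K_{j'})\ge bQ_i/2$. Since $Q_t\le\kappa'Q_{t-1}$ for $i+M\le t<j'$, we obtain

$$\sum_{j\le t<j'}Q_t\le\Big(1+M\mu^{-M}+\frac{\mu^{-M}}{1-\kappa'}\Big)Q_i\le C\operatorname{dist}(z_j,K_{j'}),\tag{4.7}$$

where $C\ge1$ does not depend on $j$.

Iterating $j\mapsto j'$ gives active indices $j_0<j_1<\cdots$. Let $h_l=\operatorname{dist}(z_{j_l},K_{j_{l+1}})$, and let $u_l$ be the unit vector pointing from $z_{j_l}$ to its projection onto $K_{j_{l+1}}$. By the projection inequality and (4.7), the points $z_{j_l}$ satisfy (4.4). Moreover,

$$h_l+\langle u_l,z_{j_l}-z_{j_0}\rangle\le\langle u_l,z_{j_{l+1}}-z_{j_0}\rangle\le\operatorname{diam}K_0.$$

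Lemma 4.5 gives $\sum h_l<\infty$, and (4.7) completes the proof. □

### 4.3. Finite length and rate of convergence

**Theorem 4.7.** *Let $(P)$ be admissible, and assume (2.2) and $\varrho<1/\theta$. Consider a run of Algorithm 2.1, and suppose that it is monotone or that $\sum_k\sqrt{S_{k+1}\eta_k}<\infty$. Then:*

1. *$\sum_k\|y_{k+1}-y_k\|<\infty$, and $\{y_k\}$ converges to a solution of $(\mathcal R)$;*
2. *$\sum_k\beta_k(\lambda_*-c_k)<\infty$ and $\lambda_*-c_k=o(1/S_{k+1})$.*

*Proof.* In both cases $\sum_k\sqrt{S_{k+1}\chi_k}<\infty$, by Lemma 4.2. In particular $\sum\chi_k<\infty$. Put

$$T_k=\sum_{l\ge k}\chi_l,\qquad \hat e_k=e_k+T_k.$$

Then $\hat e_k-\hat e_{k+1}=\gamma_k$, and $\hat e_k$ decreases to $0$ by Lemma 4.3. If some $\hat e_k$ vanishes, then $e_l=\gamma_l=0$ for all $l\ge k$, and the theorem follows from (4.1). We assume from now on that all $\hat e_k$ are positive.

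*Step 1: stages.* Choose $R>\varrho$ and $r>\theta$ with $Rr<1$. Choose an integer $M\ge1$ such that

$$\omega=\Delta(r-\theta-2r^M)>0.$$

Let $k_0=0$ and $E_i=\hat e_{k_i}$, and let $k_{i+1}$ be the first index $k$ with $\hat e_k<rE_i$. Stage $i$ consists of the steps $k_i\le k<k_{i+1}$. Let $B_i$ and $V_i$ be as in Lemma 3.4, and set

$$K_i=\{y\in\Sigma:c(y)\ge\lambda_*-E_i\},\qquad D_i=\operatorname{dist}(y_{k_i},K_{i+M}),$$

$$\zeta_i=\sum_{k_i\le k<k_{i+2M}}\big(\varepsilon_k+\sqrt{S_{k+1}\chi_k}\big).$$

The sets $K_i$ are nested, compact and convex, and $y_{k_i}\in K_i$. Also $\sum\zeta_i<\infty$, since each $k$ is counted at most $2M$ times. By (4.1) and the Cauchy–Schwarz inequality,

$$\sum_{k_i\le k<l}\|y_{k+1}-y_k\|\le\Big(\Delta E_i\sum_{k_i\le k<l}\beta_k\Big)^{1/2}+\zeta_i\qquad(k_i\le l\le k_{i+1}).\tag{4.8}$$

*Step 2: the steps before the last one in a stage.* We show that, with $a$ independent of $i$,

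$$\sqrt{B_iE_i}\le a(D_i+\zeta_i).\tag{4.9}$$

Let $l$ be the first index of stage $i$ with $T_l\le r^ME_i$, or $l=k_{i+1}-1$ if there is none. Write $B_i=B'+B''$, where $B'$ collects the terms with $k<l$.

If $l>k_i$, then $T_{l-1}>r^ME_i$, whereas $T_{k_{i+2M}}\le r^{2M}E_i\le r^ME_i/2$. So the $\chi_k$ with $l-1\le k<k_{i+2M}$ add up to at least $r^ME_i/2$. Since $B'\le S_{k+1}$ for these $k$,

$$B'E_i\le2r^{-M}\zeta_i^2.\tag{4.10}$$

This also holds if $l=k_i$, because then $B'=0$.

Let $z$ be the projection of $y_{k_i}$ onto $K_{i+M}$. For $l\le k<k_{i+1}-1$ we have $T_k\le r^ME_i$ and $rE_i\le\hat e_{k+1}\le\hat e_k\le E_i$. Hence $c(z)-c_k\ge\hat e_k-2r^ME_i>0$, and

$$\delta(c(z)-c_k)-\Delta\gamma_k\ge\Delta(\hat e_{k+1}-\theta\hat e_k)-2\delta r^ME_i\ge\omega E_i.$$

Put $\Theta_k=\big(\|y_k-z\|^2+\omega E_i\sum_{l\le j<k}\beta_j\big)^{1/2}$. For the same $k$, (4.2) and $\|y_{k+1}-\bar y_{k+1}\|\le\varepsilon_k$ give

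$$\Theta_{k+1}\le(\Theta_k^2+\varepsilon_k^2)^{1/2}+\varepsilon_k\le\Theta_k+2\varepsilon_k.$$

Summing these inequalities and using (4.8), we find

$$\sqrt{\omega E_iB''}\le\|y_l-z\|+2\zeta_i\le D_i+\sqrt{\Delta E_iB'}+3\zeta_i.$$

Together with (4.10), this proves (4.9).

*Step 3: whole stages.* By Lemma 3.4, $S_{k_i}\le CV_i$ for some constant $C$. Let $P_i=\sqrt{\Delta CV_{i+1}E_i}$, so that

$$\Delta S_{k_{i+1}}E_i\le P_i^2.\tag{4.11}$$

By (4.8), the length of stage $i$, including its last step, is at most $P_i+\zeta_i$. For $i\ge1$, the inequality $E_i\le rE_{i-1}$ gives

$$P_i^2=\Delta CR(V_i+B_i)E_i\le Rr\,P_{i-1}^2+\Delta CR\,B_iE_i.$$

In view of (4.9), the numbers $Q_i=P_i+2\zeta_i$ satisfy

$$Q_i\le\sqrt{Rr}\,Q_{i-1}+a'\max\{D_i,\zeta_i\}$$

for some constant $a'$.

We absorb the errors in one extra coordinate. Let $Z_i=\sum_{j<i}\zeta_j$, $Z=\sum_j\zeta_j$, and

$$z_i=(y_{k_i},Z_i),\qquad \hat K_i=K_i\times[Z_i,Z].$$

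Then $z_i\in\hat K_i$, $\|z_{i+1}-z_i\|\le Q_i$ and $\operatorname{dist}(z_i,\hat K_{i+M})\ge\max\{D_i,\zeta_i\}$. Lemma 4.6, with $\kappa=\sqrt{Rr}$, gives $\sum Q_i<\infty$.

Thus the run has finite length, and its limit solves $(\mathcal R)$ by Lemma 4.3. By (4.11), we have $S_{k+1}e_k\le P_i^2/\Delta$ for each $k$ in stage $i$, and the sum of $\beta_ke_k$ over that stage is also at most $P_i^2/\Delta$. Since $\sum P_i^2<\infty$, assertion 2 follows. □

**Remark 4.8.** For exact runs on an admissible program, the theorem gives finite length together with the following errors:

- $o(1/k)$ for constant $\alpha_k$;
- $o(k^{-s-1})$ for $\alpha_k=(k+1)^{-s}$, $s>0$;
- $o(q^k)$ for $\alpha_k=q^k$, $\theta<q<1$.

For monotone runs, the hypothesis $\sum\eta_k<\infty$ of [10] is not needed.

Finite length also gives information on the primal points. Let

$$\mathcal L_k(x,y)=y^\top\big(f(x)-c_kg(x)\big)-\alpha_k\|y-y_k\|^2.$$

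The convex reformulation of the auxiliary problem in [10, Props. 4.3 and 4.4] minimizes $\max_{y\in\Sigma}\mathcal L_k(x,y)$ over $x\in X$. The conclusion of that paper notes that the resulting primal points are left unused.

**Corollary 4.9.** *Consider an exact run with $\sum\beta_k=\infty$ and $\varrho<1/\theta$. Suppose that for each $k$ a point $x_{k+1}$ minimizes $\max_{y\in\Sigma}\mathcal L_k(\cdot,y)$ on $X$, and put*

$$\pi_k=\max_i\frac{f_i(x_{k+1})}{g_i(x_{k+1})}-\lambda_*.$$

*Then $\sum\beta_k\pi_k<\infty$ and $\min_{j\le k}\pi_j=o(1/S_{k+1})$. If $\{\alpha_k\}$ is bounded, then $\sum\pi_k<\infty$.*

*Proof.* The function $\mathcal L_k$ is convex in $x$, since $c_k\ge0$ under (C1), and it is concave in $y$. By Sion's theorem, $(x_{k+1},y_{k+1})$ is a saddle point. Thus $F=f(x_{k+1})-c_kg(x_{k+1})$ satisfies $y_{k+1}^\top F=\phi(c_k,y_{k+1})\le\Delta e_k$ and

$$\langle F-2\alpha_k(y_{k+1}-y_k),\,y-y_{k+1}\rangle\le0\qquad(y\in\Sigma).$$

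Taking for $y$ the vertices of $\Sigma$, we get $F_i\le\Delta e_k+3\alpha_k\|y_{k+1}-y_k\|$ for all $i$. Since $c_k\le\lambda_*$,

$$0\le\delta\beta_k\pi_k\le\Delta\beta_ke_k+3\|y_{k+1}-y_k\|.$$

The right side is summable by Theorem 4.7, which gives both summability claims. For the rate, use $(S_{k+1}-S_l)\min_{j\le k}\pi_j\le\sum_{j\ge l}\beta_j\pi_j$, and let first $k$ and then $l$ tend to infinity. □

## 5. Sharpness of the conditions

We now construct a divergent exact run for any sequence of parameters above the critical value. The level sets of the dual function will tilt alternately to one side and to the other. Convex functions with oscillating level sets are a known source of counterexamples [3, 12]. Here the oscillations must be fitted to the given sequence $\{\alpha_k\}$.

### 5.1. A family of programs with three ratios

Let $\theta\in(0,1)$ and $\varrho>1/\theta$. Put $\Delta=1/(1-\theta)$. Choose $\nu\in(0,\Delta-1)$ small, and then $R$, so that

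$$\vartheta=1-\frac{1+\nu}\Delta\quad\text{satisfies}\quad\frac1\vartheta<R<\varrho.$$

Let $m=3$, and write $y[1],y[2],y[3]$ for the coordinates of $y$. For $i\ge1$, let $p_i=1$ if $i$ is odd and $p_i=2$ if $i$ is even, and set

$$\tau_i=4^{-i-1},\qquad \ell_i(y)=y[3]-\tau_i(1+y[p_i]).$$

Given weights $\sigma_i\in[0,1]$, not all zero, define

$$\psi(y)=\sup_{i\ge1}\sigma_i\,(\ell_i(y))_+^2\qquad(y\in\Sigma).$$

On $\Sigma$ we have $\ell_i\le1$, so $(\ell_i)_+^2=\max_{0\le s\le1}(2s\ell_i-s^2)$. An affine function agrees on $\Sigma$ with the linear form given by its values at the vertices. Hence $\psi(y)=\max_{u\in U}y^\top u$ for some compact convex set $U\subset\mathbb R^3$. Consider the program with

$$X=\{(tu,t):u\in U,\ 0\le t\le1\}\subset\mathbb R^4,$$

$$f(w,t)=-\Delta w,\qquad g(w,t)=(1-t)(1,1,1+\nu)^\top+t(\Delta,\Delta,\Delta)^\top.$$

The set $X$ is compact and convex, and $f,g$ are affine. The denominators have minimum $1$ and maximum $\Delta$, so the program is admissible with the prescribed $\theta$. Minimizing over $t$ and $u$ gives

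$$\phi(\lambda,y)=\min\big\{-\lambda(1+\nu y[3]),\ \Delta(-\lambda-\psi(y))\big\}.$$

This vanishes at $\lambda=-\psi(y)$, so $c=-\psi$ by Lemma 4.1. Since $\psi(y)=0$ when $y[3]=0$, we have $\lambda_*=0$. Along a run, $e_k=\psi(y_k)$ and

$$\phi(c_k,y)=\min\big\{e_k(1+\nu y[3]),\ \Delta(e_k-\psi(y))\big\}.\tag{5.1}$$

For these programs we always consider the exact run from $y_0=(0,0,1)$. Put

$$a=\frac{16\Delta}{\sqrt\vartheta},\qquad \Lambda_i=\max\Big\{\frac{16}{\nu\tau_i},\frac{20}\vartheta\Big\}.$$

**Lemma 5.1.** *For all $k$ we have $0<\vartheta e_k\le e_{k+1}\le e_k$. Suppose in addition that $\sigma_i$ is the last nonzero weight and that $e_k\le\sigma_i\tau_i^2$. Then:*

1. *$e_{k+1}\ge e_k\exp(-a\sigma_i\beta_k)$;*
2. *if $\beta_ke_k>\Lambda_i$, then $y_{k+1}[p_i]>9/16$.*

*Proof.* We have $e_0>0$, and exact runs are monotone. Suppose that $e_k>0$ and $e_{k+1}<\vartheta e_k$. Then $\Delta(e_k-e_{k+1})>(1+\nu)e_k$, so near $y_{k+1}$ the minimum in (5.1) equals its first term. By concavity, $y_{k+1}$ maximizes $\nu e_ky[3]-\alpha_k\|y-y_k\|^2$ on $\Sigma$. It is thus the projection onto $\Sigma$ of $y_k+(0,0,s)$ for some $s>0$.

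This projection subtracts a common positive number from the coordinates and takes positive parts. Compared with $y_k$, the first two coordinates do not increase, so the third does not decrease. No $\ell_i$ decreases, and hence $e_{k+1}\ge e_k$, a contradiction. The first assertion follows by induction.

Now make the additional assumptions, and let $Y=\{y\in\Sigma:\ell_i(y)\le\tau_i\}$. On $Y$ we have $y[3]\le3\tau_i<\tau_l$ for all $l<i$. Therefore $\psi=\sigma_i(\ell_i)_+^2$ on $Y$. Both $y_k$ and $y_{k+1}$ lie in $Y$. The numbers $t=\ell_i(y_k)$ and $t'=\ell_i(y_{k+1})$ satisfy $0<\sqrt\vartheta\,t\le t'\le t\le\tau_i$.

(1) The function $\ell_i$ is $2$-Lipschitz, so (4.1) gives

$$(t-t')^2\le4\Delta\beta_k\sigma_i(t^2-t'^2).$$

Hence $t-t'\le8\Delta\beta_k\sigma_it$, and

$$\log(e_k/e_{k+1})=2\log(t/t')\le2(t-t')/t'\le a\sigma_i\beta_k.$$

(2) Write $y=y_{k+1}$, $p=p_i$ and $p'=3-p$. Since $y[3]\le3/16$, it suffices to show that $y[p']<1/4$. If not, define $z\in\Sigma$ by

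$$z[p']=y[p']-\frac14,\qquad z[p]=y[p]+\frac14-\frac{\tau_i}8,\qquad z[3]=y[3]+\frac{\tau_i}8.$$

Then

$$\ell_i(z)=t'-\frac{\tau_i}8+\frac{\tau_i^2}8\le t'-\frac{\tau_i}{16}\le\frac{15}{16}t'.$$

Thus $z\in Y$ and $\psi(z)\le\frac9{10}e_{k+1}$. In passing from $y$ to $z$, the first term of (5.1) increases by $\nu\tau_ie_k/8$, and the second by at least $\vartheta e_k/10$. Consequently

$$\phi(c_k,z)-\phi(c_k,y)\ge2e_k/\Lambda_i>2\alpha_k\ge\alpha_k\|z-y_k\|^2.$$

This gives $G_k(z)>G_k(y)$, a contradiction. □

### 5.2. Divergence above the critical value

**Theorem 5.2.** *Let $\theta\in(0,1)$, and let $\{\alpha_k\}$ be any positive sequence with $\varrho>1/\theta$. There is an admissible program with $m=3$, affine $f_i$ and $g_i$, a compact convex set $X\subset\mathbb R^4$ and $1-\delta/\Delta=\theta$, on which an exact run does not converge. This run also satisfies $\limsup_kS_{k+1}(\lambda_*-c_k)=\infty$.*

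*Proof.* Since $\varrho>1$, Proposition 3.2 shows that $\sum\beta_k=\infty$.

We choose the weights one at a time, starting with $\bar\sigma_1=1$ and $j_0=0$. Suppose that $\sigma_1,\dots,\sigma_{i-1}$, a bound $\bar\sigma_i\in(0,1]$ and an index $j_{i-1}$ are given. For $0<\sigma\le\bar\sigma_i$, let $e_k(\sigma)$ be the errors of the run with weights $(\sigma_1,\dots,\sigma_{i-1},\sigma,0,0,\dots)$. Each $e_k(\sigma)$ is continuous in $\sigma$. Indeed, by induction on $k$, each iterate is the unique maximizer on $\Sigma$ of a function jointly continuous in $(y,\sigma)$.

*Step 1: choice of one weight.* We claim that there are $\sigma_i\in(0,\bar\sigma_i]$ and $j_i>j_{i-1}$ such that

$$e_{j_i}(\sigma_i)\le\sigma_i\tau_i^2,\qquad \beta_{j_i}e_{j_i}(\sigma_i)>\Lambda_i.\tag{5.2}$$

For each $N$ we have $\Omega_N\ge\varrho^N>R^N$. So there are $k$ and $J\subset\{0,\dots,k-1\}$ with $|J|\le N$ and

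$$S_k>R^NT,\qquad\text{where } T=S_k-\sum_{l\in J}\beta_l\ge1.$$

Some $j\in J$ then satisfies

$$\beta_j\ge(R^N-1)T/N.\tag{5.3}$$

In particular $j\to\infty$ as $N\to\infty$. For large $N$ we therefore have $j>j_{i-1}$ and, by Lemma 4.3,

$$e_j(\bar\sigma_i)\le\bar\sigma_i\tau_i^2.\tag{5.4}$$

Next put $\sigma'=\bar\sigma_i/T$. We show that

$$e_j(\sigma')\ge\vartheta^{N+1}\exp(-a)\,\sigma'\tau_i^2.\tag{5.5}$$

This is clear if $e_j(\sigma')>\sigma'\tau_i^2$. Otherwise let $l\le j$ be the first index with $e_l(\sigma')\le\sigma'\tau_i^2$. Since $e_0(\sigma')\ge\sigma'(1-\tau_i)^2$, we have $l\ge1$, and Lemma 5.1 gives $e_l(\sigma')\ge\vartheta\sigma'\tau_i^2$. At most $N$ of the steps $l,\dots,j-1$ belong to $J$, and each of these multiplies the error by at least $\vartheta$. By Lemma 5.1(1), the other steps together multiply it by at least $\exp(-a\sigma'T)\ge\exp(-a)$. This proves (5.5).

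By (5.4), (5.5) and the intermediate value theorem, some $\sigma\in[\sigma',\bar\sigma_i]$ satisfies

$$\vartheta^{N+1}\exp(-a)\,\tau_i^2\le e_j(\sigma)/\sigma\le\tau_i^2.$$

Using (5.3) and $\sigma\ge\bar\sigma_i/T$, we obtain

$$\beta_je_j(\sigma)\ge\frac{(R^N-1)\vartheta^{N+1}}N\exp(-a)\,\tau_i^2\bar\sigma_i.$$

The right side tends to infinity with $N$, because $R\vartheta>1$. So (5.2) holds with $\sigma_i=\sigma$ and $j_i=j$ when $N$ is large. We continue the construction with

$$\bar\sigma_{i+1}=e_{j_i+1}(\sigma_i)\in(0,\sigma_i).$$

*Step 2: all weights together.* Let $\psi$ correspond to the whole sequence $\{\sigma_i\}$, and $\psi_i$ to its first $i$ terms. Since $\sigma_l\le\bar\sigma_{i+1}$ for $l>i$,

$$\psi_i\le\psi\le\max\{\psi_i,\bar\sigma_{i+1}\}.$$

At the iterates $y_0,\dots,y_{j_i+1}$ of the run for $\psi_i$ we have $\psi_i\ge\bar\sigma_{i+1}$, and hence $\psi=\psi_i$. By (5.1), for $k\le j_i$, replacing $\psi_i$ by $\psi$ can only lower $G_k$, and it leaves $G_k(y_{k+1})$ unchanged. By induction on $k$, the runs for $\psi$ and $\psi_i$ coincide up to the index $j_i+1$.

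By (5.2) and Lemma 5.1(2), the run for $\psi$ satisfies $y_{j_i+1}[1]>9/16$ for odd $i$ and $y_{j_i+1}[2]>9/16$ for even $i$. So it has no limit in $\Sigma$. Finally, $S_{j_i+1}e_{j_i}\ge\beta_{j_i}e_{j_i}>\Lambda_i$, and $\Lambda_i\to\infty$. □

### 5.3. Necessary and sufficient conditions

**Theorem 5.3.** *For sequences $\alpha_k>0$ and $\eta_k\ge0$, the following are equivalent.*

1. *On every admissible program, every monotone run converges to a solution of $(\mathcal R)$.*
2. *On every admissible program, every monotone run has finite length and converges to a solution of $(\mathcal R)$.*
3. *$\sum_k1/\alpha_k=\infty$, $\ \sum_k\sqrt{\eta_k/\alpha_k}<\infty$, and $\varrho=1$.*

*Proof.* Since $\theta<1$, Theorem 4.7 shows that 3 implies 2. Clearly 2 implies 1.

Assume 1. An exact run is a monotone run for any tolerances. If $\varrho>1$, Theorem 5.2 with $\theta\in(1/\varrho,1)$ gives a contradiction.

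For the other two conditions, let $X$ be a single point, $m=2$, $g=(1,1)^\top$ and $f=(s,0)^\top$.

Suppose that $\sum\beta_k<\infty$, and take $0<s<1/\sum\beta_k$. The only dual solution is $(1,0)$. By (4.1) and the Cauchy–Schwarz inequality, the exact run from $(0,1)$ has length at most $(s\sum\beta_k)^{1/2}<1$. It cannot converge to that solution.

Suppose that $\sum\varepsilon_k=\infty$, and take $s=0$. Every sequence in $\Sigma$ with $\|y_{k+1}-y_k\|\le\varepsilon_k$ is then a monotone run. Such a sequence can visit both vertices infinitely often. □

For geometric parameters the answer is complete for each value of $\theta$, including the critical case.

**Corollary 5.4.** *Let $\theta,q\in(0,1)$ and $\alpha_k=\alpha_0q^k$. All exact runs converge on all admissible programs with $1-\delta/\Delta=\theta$ if and only if $q\ge\theta$.*

*Proof.* If $q\ge\theta$, apply Proposition 4.4. If $q<\theta$, then $\varrho=1/q>1/\theta$, and Theorem 5.2 applies. □

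## 6. Conclusion and perspectives

Unlike the classical proximal point algorithm, the dual proximal algorithm for fractional programs can lose the convergence of its iterates when the regularization is removed too quickly or too abruptly. For monotone runs on admissible programs, under (2.2), the dividing value of the decay index is $\Delta/(\Delta-\delta)$. When $\delta$ and $\Delta$ are unknown, any sequence with $\alpha_{k+1}/\alpha_k\to1$ is on the convergent side.

Three questions remain open. First, when $\varrho=1/\theta$ we have proved convergence only if $\alpha_{k+1}\ge\theta\alpha_k$, and we have not proved finite length. Second, for runs that are not monotone, our conditions on the tolerances are only shown to be sufficient. Third, the constant of Lemma 4.5 grows very quickly with the dimension, so the proof gives no practical bound on the length of a run.
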